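# A Complexity Classification of Nested and Recursive Vacuous Reduct Semantics over Seven Classical Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vacuous reduct semantics keeps those extensions of one argumentation semantics that leave nothing acceptable under a second one. The construction can be nested, and it can be applied recursively, which yields weakly preferred semantics among others. We determine the complexity of every semantics on finite frameworks that is obtained in this way from conflict-free, naive, admissible, complete, preferred, semi-stable and stable semantics. Each of the five standard decision problems is in P, complete for a level of the polynomial hierarchy, or PSPACE-complete, and the class can be computed from the definition. A recursive definition either can be replaced by a nested one or has PSPACE-complete verification. We also obtain lower bounds for arbitrary semantics lying between two members of the family. Grounded and ideal semantics are not covered, and we show that admitting grounded semantics breaks the classification unless the polynomial hierarchy collapses.

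## 1 Introduction

In an abstract argumentation framework (AF) [7], a debate is reduced to a directed graph of arguments and attacks. A semantics selects the sets of arguments, called extensions, that can be accepted together. Accepting a set $E$ settles its members and the arguments they attack. What remains is the reduct of $E$ [2].

Thimm [14] used the reduct to combine semantics: $\mathrm{vac}_\sigma(\tau)$ accepts a $\sigma$-extension if $\tau$ accepts no argument in its reduct. Blümel and Thimm [5] survey the combinations of nine classical semantics, and they argue that the properties of such a large family should be derived from the construction scheme and not case by case. The output of the scheme can be fed back into it. Undisputed semantics is $\mathsf{ud}=\mathrm{vac}_{\mathsf{cf}}(\mathsf{adm})$, and strongly undisputed semantics is $\mathrm{vac}_{\mathsf{cf}}(\mathsf{ud})$ [14]. Weakly preferred semantics [2] is the solution of the equation $X=\mathrm{vac}_{\mathsf{cf}}(X)$ [4].

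Anyone who designs a semantics in this way needs to know the cost of reasoning with it. The two undisputed semantics lie on the second and third level of the polynomial hierarchy [14], repeated application of the scheme reaches every level [4], and weakly preferred semantics is PSPACE-complete [9]. These results do not tell us the cost of a given definition. Nesting depth is only an upper bound, and recursion can be harmless. It is not even evident that the family avoids problems of intermediate complexity [11].

We settle the question for finite AFs and for all nested and recursive definitions over seven of the nine semantics, namely those that accept every stable extension. For this family we prove the following.

- Any succinctly described pattern of reducts that meets two simple conditions is realised by an AF of polynomial size (Section 3).
- Verification, credulous acceptance, skeptical acceptance, existence and nonempty existence are each in P, complete for a level of the polynomial hierarchy, or PSPACE-complete. An algorithm finds the class (Section 4).
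- Recursion can be eliminated unless verification is PSPACE-complete. For nonempty existence, we also determine the least complexity of any semantics between two members of the family (Section 4).

Notation is fixed in Section 2. Section 5 relates the results to earlier work, and Section 6 lists what remains open. Proofs not given in the text are in the appendix.

## 2 Preliminaries

An *AF* is a pair $F=(A,R)$ with $A$ finite and $R\subseteq A\times A$. For $E\subseteq A$, let $E^+$ be the set of arguments attacked by $E$. The *reduct* $F^E$ is the restriction of $F$ to $A\setminus(E\cup E^+)$. The set $E$ *defends* an argument if it attacks all its attackers. It is

- *conflict-free* ($\mathsf{cf}$) if $E\cap E^+=\emptyset$, and *naive* ($\mathsf{na}$) if it is maximal conflict-free;
- *admissible* ($\mathsf{adm}$) if it is conflict-free and defends its members;
- *complete* ($\mathsf{co}$) if it is admissible and contains all arguments it defends;
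- *preferred* ($\mathsf{pr}$) if it is maximal admissible;
- *semi-stable* ($\mathsf{sst}$) if it is admissible and its reduct is inclusion-minimal among those of admissible sets;
- *stable* ($\mathsf{stb}$) if it is conflict-free and its reduct is empty.

Let $\mathcal B$ be the set of these seven semantics. We have $\mathsf{stb}\subseteq\mathsf{sst}\subseteq\mathsf{pr}\subseteq\mathsf{co}\subseteq\mathsf{adm}\subseteq\mathsf{cf}$ and $\mathsf{stb}\subseteq\mathsf{na}\subseteq\mathsf{cf}$. The *grounded* extension ($\mathsf{gr}$) is the least complete one.

We use some elementary facts about reducts without further mention (cf. [3]). If $D$ is conflict-free and $E\subseteq D$, then $F^D=(F^E)^{D\setminus E}$. If $E$ is admissible, there are no attacks between $E$ and $F^E$. In that case a set $E'$ of arguments of $F^E$ is conflict-free, naive or admissible in $F^E$ iff $E\cup E'$ is so in $F$. An admissible $E$ is preferred iff $F^E$ has no nonempty admissible set, and complete iff $F^E$ has no unattacked argument.

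For a semantics $\sigma$ we study five problems.

- $\mathrm{Ver}_\sigma$: is a given set in $\sigma(F)$?
- $\mathrm{Cred}_\sigma$ and $\mathrm{Skep}_\sigma$: is a given argument in some, respectively every, member of $\sigma(F)$?
- $\mathrm{Ex}_\sigma$ and $\mathrm{NE}_\sigma$: does $\sigma(F)$ have a member, respectively a nonempty member?

For $\mathsf{cf}$ and $\mathsf{na}$ all five are in P. For $\mathsf{adm}$ and $\mathsf{co}$, Cred and NE are NP-complete and the others are in P. For $\mathsf{stb}$, Ver is in P, Skep is coNP-complete and the others are NP-complete [8].

Reductions are polynomial-time many-one. We put $\Sigma^p_0=\Pi^p_0=\mathrm P$, $\Sigma^p_\infty=\Pi^p_\infty=\mathrm{PSPACE}$, $\infty+1=\infty$ and $\max\emptyset=0$. A *$k$-block formula* is a sentence
$$Q=\exists y_1\,\neg\exists y_2\cdots\neg\exists y_k\ \theta,$$
where the $y_i$ are tuples of variables and $\theta$ is propositional. Deciding its truth is $\Sigma^p_k$-complete for fixed $k\ge1$ and PSPACE-complete for unbounded $k$ [12]. Accordingly, an "$\infty$-block formula" may have any finite number of blocks. For $k\ge2$, let $Q_y$ be the $(k-1)$-block formula $\exists y_2\cdots\neg\exists y_k\,\theta$ with the values $y$ substituted for $y_1$. Then $Q$ is true iff some $Q_y$ is false.

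## 3 Systems of vacuous reduct semantics

A semantics $\tau$ is *vacuous* on $F$ if $\tau(F)\subseteq\{\emptyset\}$. For a semantics $b$ and a finite set $\Phi$ of semantics, let
$$b[\Phi](F)=\{E\in b(F)\mid \text{every }\tau\in\Phi\text{ is vacuous on }F^E\}.$$
Thus $\mathrm{vac}_b(\tau)=b[\tau]$, and nesting in the base condition gives $\mathrm{vac}_{b[\Phi]}(\tau)=b[\Phi\cup\{\tau\}]$.

**Definition 1.** A *system* consists of a finite set $\mathcal X$ of *names* and, for each $X\in\mathcal X$, an equation $X=b_X[\Phi_X]$ with $b_X\in\mathcal B$ and $\Phi_X\subseteq\mathcal X$.

Every system has exactly one solution. Indeed, the nonempty extensions on $F$ depend only on smaller AFs, and they determine whether $\emptyset$ is an extension. We identify names with the semantics they denote. A semantics is *nested* if it is defined by a system without cyclic dependencies. The nested semantics form the closure of $\mathcal B$ under $\mathrm{vac}$.

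From now on we fix a system. We assume that it contains names $\mathsf{cf}$ and $\mathsf{adm}$ with the equations $\mathsf{cf}[\emptyset]$ and $\mathsf{adm}[\emptyset]$. A name $X$ is *cf-based* if $b_X\in\{\mathsf{cf},\mathsf{na}\}$ and *adm-based* otherwise. Let $J$ be the set of cf-based names with $\Phi_X=\emptyset$.

### 3.1 Types

The equations use only a bounded amount of information about a reduct.

**Definition 2.** The *type* $\mathrm{tp}(F)$ of an AF is the set of names that are not vacuous on $F$. A subset of $\mathcal X$ is a *type* if it is the type of some AF. It is *adm-free* if it contains no adm-based name.

A type is adm-free iff it does not contain $\mathsf{adm}$.

**Lemma 1.** *Let $F$ be an AF.*

1. *If all arguments attack themselves, then $\mathrm{tp}(F)=\emptyset$. Otherwise $J\subseteq\mathrm{tp}(F)$. If $F$ has a nonempty stable extension, then $\mathrm{tp}(F)=\mathcal X$.*
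2. *If $E$ is preferred, then $\mathrm{tp}(F^E)$ is adm-free and contained in $\mathrm{tp}(F)$.*
3. *If $E$ is admissible and $D\supseteq E$ is preferred, then $\mathrm{tp}(F^D)\subseteq\mathrm{tp}(F^E)$.*
4. *Let $E\ne\emptyset$ be conflict-free with $\mathrm{tp}(F^E)=\emptyset$. Then $\mathrm{tp}(F)$ contains all cf-based names. If $E$ is admissible, it contains all $X$ with $b_X\neq\mathsf{stb}$.*

### 3.2 Reduct games

For lower bounds we want to prescribe the reducts of an AF, the reducts of those reducts, and so on. We write such a prescription as a game.

**Definition 3.** A *game* is a finite set of *positions*, each with a set of *moves*. A move labelled $\mathsf c$, $\mathsf n$, $\mathsf p$ or $\mathsf s$ leads to a *successor* position, and the successor relation is acyclic. A move labelled $\mathsf 1$, $\mathsf 2$ or $\mathsf 3$ has no successor. The *height* of a position is the length of a longest successor path starting there.

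For a label $\kappa$ and $t\subseteq\mathcal X$, put $N_\kappa(t)=\{X\mid b_X\in B_\kappa,\ \Phi_X\cap t=\emptyset\}$, with $B_\kappa$ as in Table 1. The *value* $\mathrm{val}(v)$ of a position is the union of $J$ and the contributions of its moves.

| $\kappa$ | stands for | $B_\kappa$ | contribution |
|---|---|---|---|
| $\mathsf c$ | a conflict-free set | $\mathsf{cf}$ | $N_{\mathsf c}(t)$ |
| $\mathsf n$ | a naive set | $\mathsf{cf},\mathsf{na}$ | $N_{\mathsf n}(t)$ |
| $\mathsf p$ | a preferred set | $\mathsf{cf},\mathsf{adm},\mathsf{co},\mathsf{pr}$ | $N_{\mathsf p}(t)\cup t$ |
| $\mathsf s$ | a semi-stable set | $\mathsf{cf},\mathsf{adm},\mathsf{co},\mathsf{pr},\mathsf{sst}$ | $N_{\mathsf s}(t)\cup t$ |
| $\mathsf 1$ | a conflict-free set leaving only self-attackers | $\mathsf{cf},\mathsf{na}$ | $N_{\mathsf 1}(\emptyset)$ |
| $\mathsf 2$ | an admissible set leaving only self-attackers | $\mathcal B\setminus\{\mathsf{stb}\}$ | $N_{\mathsf 2}(\emptyset)$ |
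| $\mathsf 3$ | a stable set | $\mathcal B$ | $\mathcal X$ |

*Table 1: Moves and their contributions; $t$ is the value of the successor.*

The game is *tame* if

- **(T1)** the successor of every $\mathsf p$- or $\mathsf s$-move has an adm-free value, that is, it has no move labelled $\mathsf p,\mathsf s,\mathsf 2$ or $\mathsf 3$;
- **(T2)** every position with a $\mathsf p$-move also has a move labelled $\mathsf s$, $\mathsf 2$ or $\mathsf 3$.

The *union* of some positions is a new position that has all their moves. Its value is the union of their values, and adding it preserves tameness.

A game is *given by a circuit* $C$ if its positions are the strings in $\{0,1\}^n$, and $v$ has a $\kappa$-move to $w$ iff $C(v,\kappa,w,y)=1$ for some $y$. For the labels $\mathsf 1,\mathsf 2,\mathsf 3$, the string $w$ is ignored. Such a game can be exponentially large, but it still fits into a small AF.

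**Proposition 1.** *From a tame game given by a circuit, a position $v$, and a unary bound on the height of $v$, one can compute in polynomial time an AF of type $\mathrm{val}(v)$.*

The difficulty is that an argument meant for a deep reduct can also be accepted at once. The construction ensures that each unintended set leaves a reduct with a nonempty stable extension, so that it fails every vacuity condition.

**Proposition 2.** *The nonempty types are exactly the values of positions in tame games. The set of types is closed under union and can be computed from the system.*

For every nonempty type $t$ we fix a position $[t]$ of value $t$ in a fixed tame game.

### 3.3 Ranks

By Proposition 2, every $\Phi\subseteq\mathcal X$ has a largest type $m(\Phi)$ disjoint from it, and every type $t$ contains a largest adm-free type $t^\circ$. Put
$$u(X)=\begin{cases}m(\Phi_X)&\text{if }X\text{ is cf-based},\\ m(\Phi_X)^\circ&\text{if }b_X\in\{\mathsf{adm},\mathsf{co},\mathsf{pr},\mathsf{sst}\},\\ \emptyset&\text{if }b_X=\mathsf{stb}.\end{cases}$$
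Let $\kappa(X)$ be $\mathsf c$, $\mathsf n$ or $\mathsf s$ if $b_X$ is $\mathsf{cf}$, $\mathsf{na}$ or $\mathsf{sst}$, respectively, and let it be $\mathsf p$ if $b_X\in\{\mathsf{adm},\mathsf{co},\mathsf{pr}\}$. For $b_X\ne\mathsf{stb}$, Lemma 1(2,3) gives:

> **(W)** If $X\in\mathrm{tp}(F)$, then some nonempty $E$ is an extension under all semantics in $B_{\kappa(X)}$ and satisfies $\mathrm{tp}(F^E)\subseteq u(X)$.

Suppose we want to tell AFs with $X\in\mathrm{tp}(F)$ from AFs with $\mathrm{tp}(F)\subseteq t$. We need not confirm that the set $E$ from (W) is an $X$-extension. It is enough to confirm that it is a $Y$-extension for some $Y\notin t$, and this may be cheaper. The rank measures the cheapest way of doing so.

**Definition 4.** The *rank* of a name $X$ at a type $t$ is
$$\mathrm{rk}(X,t)=\begin{cases}\infty&\text{if }X\in t,\\ 0&\text{if }t=\emptyset,\\ 1&\text{if }X\notin t\neq\emptyset\text{ and }u(X)=\emptyset,\\ 1+\min\limits_{Y}\ \max\limits_{Z\in\Phi_Y\cap M}\mathrm{rk}(Z,u(X))&\text{otherwise.}\end{cases}$$
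Here $Y$ ranges over the *rivals*, which are the names $Y\notin t$ with $b_Y\in B_{\kappa(X)}$. Moreover, $M=\mathcal X$ if $X$ is cf-based, and $M=t^\circ$ otherwise.

In the last case $X$ itself is a rival. To solve the equations, start with all values equal to $\infty$ and iterate. There are finitely many values and they can only decrease, so the iteration stops. Hence ranks are computable. Ranks at nonempty types are positive. An adm-based name has rank $1$ at every nonempty adm-free type, because in the last case $\mathsf{adm}$ is a rival.

**Example 1.** Consider $X=\mathsf{cf}[X]$. The type $t=u(X)$ is nonempty, since a 3-cycle has type $\{\mathsf{cf}\}$. The only rival is $X$. So $\mathrm{rk}(X,t)=1+\mathrm{rk}(X,t)$, and the rank is $\infty$.

Now consider $U=\mathsf{cf}[\mathsf{adm}]$ and $X=\mathsf{cf}[U,X]$. Preferred extensions are $U$-extensions, so $u(X)=\{\mathsf{cf}\}$. At this type $U$ is a rival of both $U$ and $X$, and it gives both of them rank $2$. The proof below turns this into the identity $X=\mathsf{cf}[U]$. Despite the recursion, $X$ is strongly undisputed semantics.

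## 4 Complexity Analysis

We first show that the rank is exactly the complexity of the separation problem it was designed for.

**Theorem 1.** *Let $X$ be a name, $t$ a type with $X\notin t$, and $k=\mathrm{rk}(X,t)$.*

1. *If $k<\infty$, one can compute a nested semantics $I(X,t)$ whose problem NE is in $\Sigma^p_k$, which is not vacuous on $F$ if $X\in\mathrm{tp}(F)$, and which is vacuous on $F$ if $\mathrm{tp}(F)\subseteq t$.*
2. *If $k\geq1$, there is a polynomial-time map from $k$-block formulas $Q$ to AFs $F$ such that $X\in\mathrm{tp}(F)$ if $Q$ is true, and $\mathrm{tp}(F)\subseteq t$ if $Q$ is false.*

*Proof.* (1) We use induction on $k$. If $t=\emptyset$, take $I=\mathsf{cf}$. Suppose next that $t\neq\emptyset$ and $u(X)=\emptyset$. Take $I=\mathsf{stb}$ if $b_X=\mathsf{stb}$, $I=\mathsf{cf}[\mathsf{cf}]$ if $X$ is cf-based, and $I=\mathsf{adm}[\mathsf{cf}]$ otherwise. Then $\mathrm{NE}_I\in\mathrm{NP}$. By (W) and Lemma 1(4), $I$ and $X$ are vacuous on the same AFs.

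In the remaining case, let the rival $Y$ attain the minimum. Let $b$ be $\mathsf{cf},\mathsf{na},\mathsf{pr}$ or $\mathsf{sst}$ according as $\kappa(X)$ is $\mathsf c,\mathsf n,\mathsf p$ or $\mathsf s$, and put
$$I=b\big[\{I(Z,u(X))\mid Z\in\Phi_Y\cap M\}\big].$$
If $X\in\mathrm{tp}(F)$, the set from (W) is an $I$-extension. Now suppose that $\mathrm{tp}(F)\subseteq t$ and that $E$ is a nonempty $I$-extension. By induction, $\mathrm{tp}(F^E)$ is disjoint from $\Phi_Y\cap M$. Also $\mathrm{tp}(F^E)\subseteq M$, by Lemma 1(2) when $X$ is adm-based. So $E$ is a $Y$-extension, contradicting $Y\notin t$.

It remains to bound the complexity. If $\Phi_Y\cap M\ne\emptyset$, then $k\ge2$. We guess $E$ and check the base and vacuity conditions in $\Pi^p_{k-1}$. If $\Phi_Y\cap M=\emptyset$, then $X$ is adm-based, as otherwise $Y\in J\subseteq t$. In that case $\mathrm{NE}_I$ asks for a nonempty admissible set and is in NP.

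(2) For cf-based $X$, the *basic move* is a $\kappa(X)$-move to $[u(X)]$ if $u(X)\neq\emptyset$, and a $\mathsf 1$-move otherwise. Let $\mu(X)$ be the value of the position with only this move. It is adm-free and contains $X$. By (W) and Lemma 1(4), it is contained in every type that contains $X$.

Consider any pair $(X,t)$, now allowing $X\in t$, and any formula $Q$ with $l$ blocks, where $1\le l\le\mathrm{rk}(X,t)$. By induction on $l$ we construct a position $P=P(X,t,Q)$ of a tame game such that

- (a) if $Q$ is true, then $X\in\mathrm{val}(P)$;
- (b) if $Q$ is false, then $\mathrm{val}(P)\subseteq t$;
- (c) if $X$ is cf-based, then $\mathrm{val}(P)\subseteq\mu(X)$.

Note that $t\ne\emptyset$, so $J\subseteq t$.

*Case $X\in t$.* If $X$ is cf-based, $P$ has only the basic move. Otherwise $P=[t]$.

*Case $X\notin t$ and $l=1$.* Each model of the matrix of $Q$ gives $P$ a move. This is the basic move if $X$ is cf-based, and a $\mathsf 3$-move otherwise. If there is no model, then $\mathrm{val}(P)=J$.

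*Case $X\notin t$ and $l\ge2$.* Here $u=u(X)\neq\emptyset$. For each rival $Y$ fix $Z_Y\in\Phi_Y\cap M$ with the largest rank at $u$. This rank is at least $l-1$. For each assignment $y$ to the first block, let $S_y$ be the union of the positions $P(Z_Y,u,Q_y)$ over all rivals $Y$. If $X$ is cf-based, include $[u]$ in this union. Give $P$ a $\kappa(X)$-move to every $S_y$. If $X$ is adm-based, also give it the moves of $[t]$.

If $X$ is cf-based, then $\mathrm{val}(S_y)\supseteq u$ for all $y$, which proves (c). If $X$ is adm-based, every $Z_Y$ lies in $t^\circ$ and is therefore cf-based. By (c), $\mathrm{val}(S_y)\subseteq t^\circ$ for all $y$, which proves (T1). Moreover $\mathsf{adm}\in t$, since the rank exceeds $1$. Hence $[t]$ supplies the move required by (T2).

If $Q$ is true, some $Q_y$ is false. Then $\mathrm{val}(S_y)\subseteq u$, and the move to $S_y$ contributes $X$. If $Q$ is false, every $\mathrm{val}(S_y)$ contains every $Z_Y$. So $N_{\kappa(X)}(\mathrm{val}(S_y))$ contains no rival and lies in $t$. For adm-based $X$, the further contributions $\mathrm{val}(S_y)$ and $\mathrm{val}([t])$ also lie in $t$. This proves (a) and (b).

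Every position reached from $P$ is described by an assignment to some initial blocks of $Q$, a set of pairs $(X,t)$, and a set of positions of the fixed game. The last two items take constantly many bits. Given the assignment to the next block, a move can be checked in polynomial time. The height is at most $l$ plus a constant. So a circuit for the game can be computed in polynomial time, even when $l$ is part of the input, and Proposition 1 yields $F$. ∎

### 4.1 The classification

Call a name $X$ *proper* if $b_X\in\{\mathsf{cf},\mathsf{na},\mathsf{adm},\mathsf{co},\mathsf{sst}\}$, $\Phi_X\neq\emptyset$, and $\mathsf{adm}\in\Phi_X$ whenever $b_X=\mathsf{sst}$. We have
$$\mathsf{stb}[\Phi]=\mathsf{stb},\qquad \mathsf{pr}[\Phi]=\mathsf{adm}[\Phi\cup\{\mathsf{adm}\}],\qquad \mathsf{sst}[\Phi]=\mathsf{sst}[\Phi\cup\{\mathsf{adm}\}].$$
After rewriting the system with these identities, every name is proper or denotes one of the five semantics whose complexity was recalled in Section 2.

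For proper $X$ put
$$k(X)=\max_{Z\in\Phi_X}\mathrm{rk}(Z,m(\Phi_X)),$$
except that a value of $0$ is raised to $1$ when $b_X=\mathsf{sst}$. If $X$ is cf-based, put $j(X)=k(X)$. Otherwise put
$$j(X)=\max\{\mathrm{rk}(Z,u(X))\mid Z\in\Phi_X\text{ is cf-based}\}.$$

**Theorem 2.** *Let $X$ be a proper name of a system over $\mathcal B$. The values $k=k(X)$ and $j=j(X)$ are computable from the system, and the following hold.*

1. *$\mathrm{Ver}_X$ is in P if $k=0$, and $\Pi^p_k$-complete otherwise.*
2. *$\mathrm{Skep}_X$ is $\Pi^p_{k+1}$-complete.*
3. *$\mathrm{NE}_X$ is $\Sigma^p_{j+1}$-complete.*
4. *$\mathrm{Cred}_X$ is $\Sigma^p_{k+1}$-complete if $b_X=\mathsf{sst}$, and $\Sigma^p_{j+1}$-complete otherwise.*
5. *Every AF has an $X$-extension iff $b_X\neq\mathsf{na}$ and $m(\{X\})\cap\Phi_X=\emptyset$. If this fails, $\mathrm{Ex}_X$ is $\Sigma^p_{j+1}$-complete.*

Table 2 lists some instances. It includes all semantics introduced in [5] that are built from $\mathcal B$. Its last row shows that verification can be far harder than credulous acceptance.

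| semantics | $k$ | $j$ | Ver | Cred | Skep |
|---|---|---|---|---|---|
| $\mathsf{adm}[\mathsf{cf}]$ | 0 | 0 | in P | NP | coNP |
| $\mathsf{adm}[\mathsf{stb}]$, $\mathsf{co}[\mathsf{stb}]$ | 1 | 0 | coNP | NP | $\Pi^p_2$ |
| $\mathsf{sst}[\mathsf{cf}]$ | 1 | 0 | coNP | $\Sigma^p_2$ | $\Pi^p_2$ |
| $\mathsf{ud}$ (†), $\mathsf{cf}[\mathsf{stb}]$, $\mathsf{na}[\mathsf{adm}]$, $\mathsf{na}[\mathsf{stb}]$ | 1 | 1 | coNP | $\Sigma^p_2$ | $\Pi^p_2$ |
| $\mathsf{cf}[\mathsf{ud}]$ (†) | 2 | 2 | $\Pi^p_2$ | $\Sigma^p_3$ | $\Pi^p_3$ |
| $W=\mathsf{cf}[W]$ (‡), $X=\mathsf{na}[X]$ | ∞ | ∞ | PSPACE | PSPACE | PSPACE |
| $\mathsf{adm}[\mathsf{adm}[W]]$ | ∞ | 0 | PSPACE | NP | PSPACE |

*Table 2: Instances of Theorem 2. All classes other than P denote completeness. Semantics marked † were analysed in [14], and the one marked ‡ in [9].*

### 4.2 Recursion and approximation

Blümel and Thimm [4] approximate weakly preferred semantics by nested semantics. The classification tells us when a recursive definition can be replaced by a nested one with no loss.

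**Corollary 1.** *A semantics defined by a system over $\mathcal B$ is nested, or its problems Ver and Skep are PSPACE-complete. There is an algorithm that either returns a nested definition or correctly reports the second case.*

The two cases exclude each other unless PSPACE equals the polynomial hierarchy.

One might hope to approximate more cheaply with a semantics from outside the family. The next result limits this, and it makes no assumption on how that semantics is defined.

**Corollary 2.** *Let $X\subseteq Y$ be semantics defined by a system over $\mathcal B$, and let $k=\mathrm{rk}(X,m(\{Y\}))\ge1$. For every semantics $\rho$ with $X\subseteq\rho\subseteq Y$, both $\mathrm{NE}_\rho$ and $\mathrm{Cred}_\rho$ are $\Sigma^p_k$-hard. For some such $\rho$, $\mathrm{NE}_\rho$ is in $\Sigma^p_k$.*

**Example 2.** By Example 1, credulous acceptance is $\Sigma^p_2$-hard for every semantics between strongly undisputed and undisputed semantics.

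Next, let $\rho$ be any semantics with $\mathsf{stb}\subseteq\rho\subseteq\mathsf{cf}$ that satisfies *meaningless reduct* [3, 5], which means that $\rho$ is vacuous on the reduct of each of its extensions. Then $\rho\subseteq\mathsf{cf}[\mathsf{stb}]$. The relevant rank is $1$, so $\mathrm{Cred}_\rho$ is NP-hard.

### 4.3 Grounded semantics as an ingredient

The list of classes in Theorem 2 does not suffice once grounded semantics is allowed. Recall that DP consists of the intersections of an NP language with a coNP language.

**Proposition 3.** *Verification for $\mathsf{cf}[\mathsf{stb},\mathsf{gr}[\mathsf{adm}]]$ is DP-complete.*

## 5 Discussion

The closest earlier results are those of Thimm [14] on the undisputed semantics, of Blümel and Thimm [4] on repeated application of the scheme, and of Dvořák, Ulbricht and Woltran [9] on weak admissibility. They concern particular semantics or sequences of semantics, as does the recent analysis of tenability [1], which is defined by different means. Theorem 2 treats all definitions over $\mathcal B$ together, including those with mixed bases, several vacuity conditions and mutual recursion. For this family, item 5 also gives an exact criterion for the existence principle, for which [5] gives a necessary condition and a sufficient one.

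Our reductions use the literal and clause arguments of Dimopoulos and Torres [6]. The idea of spending one reduct on each quantifier block appears in [9] and [4]. One special case for semi-stable semantics uses the reduction of Dvořák and Woltran [10], and the semi-stable part of Lemma 1(4) is observed in [5]. What we add is a realisation of arbitrary tame games that is independent of the semantics, together with a rank that yields matching upper and lower bounds.

The form of the result follows Schaefer's classification of satisfiability problems [13]. Reading an exact level off a finite presentation is also familiar from Wagner's hierarchy of $\omega$-regular languages [15], and Definition 4 is a variant of the simulation games of automata theory. Here the comparison must take into account that an AF inherits the type of the reduct of each preferred extension. This is why $t^\circ$ and condition (c) are needed.

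## 6 Conclusion

We determined the complexity of the five standard decision problems for all nested and recursive vacuous reduct semantics over seven classical semantics on finite AFs. Apart from the base and a decidable existence test, two computable numbers govern all five problems. The same analysis removes recursion whenever the verification rank $k$ is finite.

We have not classified definitions that involve grounded or ideal semantics. Proposition 3 shows that further complexity classes occur there. We also leave open the complexity of computing the ranks from a system.

## References

[1] U. Andrews, L. San Mauro, J. Spoerl. Tenability and weak semantics: modeling non-uniform defense. arXiv:2605.02024, 2026.

[2] R. Baumann, G. Brewka, M. Ulbricht. Revisiting the foundations of abstract argumentation: semantics based on weak admissibility and weak defense. *AAAI*, 2020.

[3] R. Baumann, G. Brewka, M. Ulbricht. Comparing weak admissibility semantics to their Dung-style counterparts: reduct, modularization, and strong equivalence in abstract argumentation. *KR*, 2020.

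[4] L. Blümel, M. Thimm. Approximating weakly preferred semantics in abstract argumentation through vacuous reduct semantics. *KR*, 2023.

[5] L. Blümel, M. Thimm. Revisiting vacuous reduct semantics for abstract argumentation (extended version). arXiv, 2024.

[6] Y. Dimopoulos, A. Torres. Graph theoretical structures in logic programs and default theories. *Theoretical Computer Science* 170, 1996.

[7] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 1995.

[8] W. Dvořák, P. E. Dunne. Computational problems in formal argumentation and their complexity. *Handbook of Formal Argumentation*, 2018.

[9] W. Dvořák, M. Ulbricht, S. Woltran. Recursion in abstract argumentation is hard: on the complexity of semantics based on weak admissibility. *Journal of Artificial Intelligence Research* 74, 2022.

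[10] W. Dvořák, S. Woltran. Complexity of semi-stable and stage semantics in argumentation frameworks. *Information Processing Letters* 110, 2010.

[11] R. E. Ladner. On the structure of polynomial time reducibility. *Journal of the ACM* 22, 1975.

[12] C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

[13] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[14] M. Thimm. On undisputed sets in abstract argumentation. *AAAI*, 2023.

[15] K. Wagner. On ω-regular sets. *Information and Control* 43, 1979.

## A Omitted Proofs of Section 3

**Proof of Lemma 1.** (1) A nonempty conflict-free set, and hence a nonempty naive set, exists iff some argument does not attack itself. A stable extension is an extension under all of $\mathcal B$, and its reduct has type $\emptyset$.

(2) The reduct has no nonempty admissible set, so its type is adm-free. If $X$ is cf-based and $E'$ is a nonempty $X$-extension of $F^E$, then $E\cup E'$ is an $X$-extension of $F$.

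(3) Apply (2) to the preferred extension $D\setminus E$ of $F^E$.

(4) Only self-attackers remain in $F^E$, so $E$ is naive. If $E$ is admissible, some semi-stable $D$ has its reduct contained in $F^E$. Then $D\neq\emptyset$ and $\mathrm{tp}(F^D)=\emptyset$. ∎

We now prepare the proof of Proposition 1. Call a nonempty conflict-free set *spoilt* if it is not admissible and its reduct has a nonempty stable extension. By Lemma 1(1), a spoilt set can be an $X$-extension only if $X\in J$.

Let $K$ be an AF and let $C_1,\dots,C_r$, with $r\ge1$, be sets of its arguments. *Guarding* $K$ by these sets adds arguments $g_1,\dots,g_r,q,q'$ and the following attacks.

- Each $g_l$ attacks all other arguments except $q$.
- $q$ attacks all other arguments except $q'$.
- $q'$ attacks all other arguments except $g_1,\dots,g_r$.
- Each argument $a$ of $K$ attacks $q$, $q'$, and every $g_l$ with $a\in C_l$.

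**Lemma 2.** *The guarded AF has no unattacked argument. A conflict-free set of $K$ that meets every $C_l$ has the same reduct as in $K$, and it is naive or admissible iff it is so in $K$. Every other nonempty conflict-free set is spoilt.*

*Proof.* The first claim is immediate. The second holds because such a set attacks all new arguments.

A new argument is in conflict with every other argument, so it occurs only in a singleton. The reducts of $\{g_l\}$, $\{q\}$ and $\{q'\}$ consist of $q$, of $q'$ and of $g_1,\dots,g_r$, respectively. Each has a stable singleton that attacks the chosen set. Finally, let $E\neq\emptyset$ be a conflict-free set of $K$ that misses $C_l$. Its reduct contains $g_l$ but not $q$. So $\{g_l\}$ is stable there and attacks $E$. ∎

**The construction.** Take a game given by a circuit, not necessarily tame. Let $H_0$ consist of one self-attacking argument $z$. We build $H_i$ from $H_{i-1}$ and call the added arguments *layer $i$*. At layer $i$, the *target* of an $\mathsf s$-move is layer $i-2$, and the target of a $\mathsf c$-, $\mathsf n$- or $\mathsf p$-move is layer $i-1$. Moves whose target would be below layer $1$ are omitted.

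Layer $i$ uses the following fresh variables:

- $n$ *position variables*, whose literals are the *position literals*;
- a variable $e_\kappa$ for each label $\kappa$, and a *marker* $o_i$;
- a variable $d_\lambda$ for each position literal $\lambda$ of layers $i-1$ and $i-2$.

An assignment *describes* a move of $v$ if the position variables spell $v$, the marker is true, and $e_\kappa$ is true exactly for the label of the move. In addition, $d_\lambda$ must be true exactly if the move has a successor $w$, the literal $\lambda$ lies in the target layer, and $\lambda$ is false for $w$.

The usual translation of circuits into clauses gives a CNF $\theta_i$ whose models, with auxiliary variables dropped, are exactly the descriptions of moves. We add the clause $x\vee\neg x$ for every variable $x$, including the auxiliary ones.

Add to $H_{i-1}$ one argument for each literal of $\theta_i$, with the following attacks. Here variables stand for their positive literals.

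- Complementary literals attack each other, and $d_\lambda$ attacks $\lambda$.
- All arguments of $H_{i-1}$ attack $e_{\mathsf n}$.
- All arguments of $H_{i-1}$, except the argument $q$ of layer $i-1$, attack $e_{\mathsf c}$.
- $z$ attacks $e_{\mathsf 1}$.
- $e_{\mathsf s}$ attacks all of layer $i-1$.
- $e_{\mathsf 1}$ and $e_{\mathsf 2}$ attack all of $H_{i-1}$ except $z$, and $e_{\mathsf 3}$ attacks all of $H_{i-1}$.

Guarding the result by the clauses of $\theta_i$ gives $H_i$. The number of arguments in a layer is bounded by a polynomial in the circuit size that does not depend on $i$.

Let $H_i(v)$ be $H_i$ without those position literals of layer $i$ that are false for $v$. This is again a guarded AF. A *selection* of $H_i(v)$ is the set of true literals of a model of $\theta_i$ that describes a move of $v$.

**Lemma 3.** *The following hold in $H_i(v)$ for $i\geq1$.*

1. *Every nonempty conflict-free set that contains no selection is spoilt.*
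2. *The reduct of a selection is $H_l(w)$ if its move has successor $w$ and target $l$. It is $H_0$ for the labels $\mathsf 1,\mathsf 2$ and empty for $\mathsf 3$.*
3. *A selection is naive iff its label is $\mathsf n,\mathsf 1,\mathsf 2$ or $\mathsf 3$. It is admissible iff its label is $\mathsf p,\mathsf s,\mathsf 2$ or $\mathsf 3$.*
4. *A $\mathsf c$-selection has exactly one conflict-free proper superset, and that set is spoilt.*

*Proof.* A conflict-free set that meets all clauses contains exactly one literal of each variable. These literals form a model whose position variables spell $v$. So Lemma 2 gives (1).

A selection attacks the rest of layer $i$. Its attacks on $H_{i-1}$ come from the true variables $d_\lambda$ and $e_\kappa$, which gives (2).

For the labels $\mathsf p,\mathsf s,\mathsf 2,\mathsf 3$, no argument of the reduct attacks the selection. For $\mathsf n$ and $\mathsf 1$, all of them do. For $\mathsf c$, all except the $q$ of layer $i-1$ do. Since $H_l(w)$ has arguments that do not attack themselves, (3) follows. Adding $q$ to a $\mathsf c$-selection leaves only its attacker $q'$, which gives (4). ∎

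**Proof of Proposition 1.** We show by induction on the height $h$ of $v$ that $\mathrm{tp}(H_i(v))=\mathrm{val}(v)$ for all $i\ge2h+1$. The algorithm then outputs $H_{2h+1}(v)$ for the given bound $h$.

No move of $v$ is omitted at layer $i$. By induction, a selection with successor $w$ has a reduct of type $\mathrm{val}(w)$. The type of $H_i(v)$ contains $J$, and spoilt sets add nothing to it.

By (T1), a $\mathsf p$- or $\mathsf s$-selection $E$ is preferred. Its conflict-free proper supersets are the sets $E\cup E'$ with $E'$ nonempty and conflict-free in the reduct. They are not admissible, and they are naive iff $E'$ is naive in the reduct. So they account for exactly the names in the adm-free type $\mathrm{val}(w)$.

By Lemma 3, only the selections themselves remain to be considered. In particular, the nonempty admissible sets are the selections labelled $\mathsf p,\mathsf s,\mathsf 2,\mathsf 3$. If $v$ has a $\mathsf 3$-move, both type and value are $\mathcal X$. If it has a $\mathsf 2$-move but no $\mathsf 3$-move, both are $N_{\mathsf 2}(\emptyset)$ by Lemma 1(4).

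Suppose $v$ has neither. The reducts $H_{i-2}(w)$ of the $\mathsf s$-selections all have the same size. Each is properly contained in the reduct $H_{i-1}(w')$ of every $\mathsf p$-selection. So all $\mathsf s$-selections are semi-stable and, by (T2), no $\mathsf p$-selection is. Hence a selection labelled $\kappa$ is an extension under exactly the semantics in $B_\kappa$. It accounts for the set $N_\kappa$ in Table 1, as required. ∎

**Proof of Proposition 2.** Values are types by Proposition 1. Conversely, let $F$ have a nonempty type. Take as positions the restrictions $G$ of $F$ that have a nonempty type. Every nonempty conflict-free set $E$ of $G$ gives moves as follows.

- If $\mathrm{tp}(G^E)=\emptyset$, it gives a $\mathsf 3$-move if it is stable, a $\mathsf 2$-move if it is admissible but not stable, and a $\mathsf 1$-move otherwise.
- If $\mathrm{tp}(G^E)\neq\emptyset$, it gives a $\mathsf c$-move to $G^E$. It also gives an $\mathsf n$-, $\mathsf p$- or $\mathsf s$-move to $G^E$ whenever it is naive, preferred or semi-stable, respectively.

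Condition (T1) holds because the reduct of a preferred extension has no nonempty admissible set. Condition (T2) holds because an AF with a nonempty admissible set has a nonempty semi-stable extension.

We show $\mathrm{val}(G)=\mathrm{tp}(G)$ by induction on the size of $G$. By Lemma 1(1,2,4), $J$ and every contribution lie in $\mathrm{tp}(G)$. Conversely, let $E$ be a nonempty $X$-extension. If $b_X\in\{\mathsf{adm},\mathsf{co}\}$, we may take $E$ preferred by Lemma 1(3). One of the moves given by $E$ then contributes $X$.

Closure under union follows by taking unions of positions. To compute the values, start with $J$. Repeatedly add every value of a position whose successors have values already found and whose moves satisfy (T1) and (T2). This stops because $\mathcal X$ has finitely many subsets. ∎

## B Omitted Proofs of Section 4

**Proof of Theorem 2.** Write $X=b[\Phi]$. Computability follows from Proposition 2 and Section 3.3. All five problems are in PSPACE, because direct evaluation of the equations has recursion depth at most $|A|+1$.

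*Upper bounds.* Let $k<\infty$. All members of $\Phi$ are vacuous on an AF iff its type lies in $m(\Phi)$. By Theorem 1(1), this holds iff all $I(Z,m(\Phi))$ with $Z\in\Phi$ are vacuous on it. Hence
$$X=b\big[\{I(Z,m(\Phi))\mid Z\in\Phi\}\big].\tag{$*$}$$
The base condition can be checked in P, or in coNP if $b=\mathsf{sst}$. So Ver is in $\Pi^p_k$, Skep is in $\Pi^p_{k+1}$, and the other three problems are in $\Sigma^p_{k+1}$.

Now let $X$ be adm-based with $j<\infty$. By Lemma 1(3), only preferred $X$-extensions matter for Cred, NE and Ex. A preferred set has an adm-free reduct. It therefore meets the vacuity conditions iff $I(Z,u(X))$ is vacuous on its reduct for every cf-based $Z\in\Phi$. For $j\ge1$, this puts the three problems in $\Sigma^p_{j+1}$.

If $j=0$, then $\Phi$ has no cf-based name or $u(X)=\emptyset$. In the first case it suffices to guess an admissible set. In the second it suffices to guess an admissible set that leaves only self-attackers, as in Lemma 1(4). So NE and Ex are in NP, and so is Cred when $b\ne\mathsf{sst}$.

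*A special case.* Let $b=\mathsf{sst}$ and $j=0$. Then $X$ is $\mathsf{sst}$ or $\mathsf{sst}[\mathsf{cf}]$, and $k=1$. We use the reduction of [10]. Given $\forall y\,\exists y'\,\theta$ with $\theta$ in CNF, take mutually attacking arguments for complementary literals, and mutually attacking arguments $a,\bar a$. For each clause add an argument that is attacked by its literals and attacks $a$. Finally, let $a$ and each literal over $y$ attack a new self-attacker of its own.

A preferred extension consists of an assignment, the clauses it falsifies, and one of $a,\bar a$, where $a$ is available exactly for models of $\theta$. It leaves only self-attackers, so $\mathsf{sst}$ and $\mathsf{sst}[\mathsf{cf}]$ agree on this AF. A preferred extension with $\bar a$ is semi-stable iff its values for $y$ do not extend to a model. So $a$ is skeptically accepted iff the formula is true, and $\bar a$ is credulously accepted iff it is false. For empty $y$, any preferred extension with $\bar a$ is semi-stable iff $\theta$ is unsatisfiable. This proves hardness in items 1, 2 and 4 for the special case.

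If $b=\mathsf{sst}$ and $j\geq1$, then $m(\Phi)=u(X)$ is nonempty and adm-free. All adm-based names have rank $1$ there, so $k=j$.

*Verification.* Let $k\geq1$, outside the special case. Choose $Z\in\Phi$ with $\mathrm{rk}(Z,m(\Phi))=k$. Theorem 1(2) maps a $k$-block formula $Q$ to an AF $F$ on which all of $\Phi$ is vacuous iff $Q$ is false. For $b\neq\mathsf{na}$, this is equivalent to $\emptyset\in X(F)$. For $b=\mathsf{co}$ we use that $F$ has no unattacked argument, and for $b=\mathsf{sst}$ that $\mathsf{adm}\in\Phi$. For $b=\mathsf{na}$, add an argument $a$ attacked by all others. Then $\{a\}$ is naive and has reduct $F$.

*Nonempty existence and credulous acceptance.* Let $Q$ have $j+1$ blocks. We define a position $v$. If $j=0$, each model of the matrix gives $v$ a $\mathsf 3$-move. Otherwise choose $Z\in\Phi$ attaining the maximum that defines $j$, and give $v$ a move to each $P(Z,u(X),Q_y)$. Its label is $\kappa(X)$ if $X$ is cf-based, and $\mathsf s$ otherwise. In the latter case $Z$ is cf-based. By (c), the successors then have adm-free values, so the game is tame and these values do not contain $X$.

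Since $X\notin J$, properties (a) and (b) give $X\in\mathrm{val}(v)$ iff $Q$ is true. Proposition 1 proves item 3. Every nonempty $X$-extension of the resulting AF $H_i(v)$ contains a selection and hence the marker $o_i$. This proves the remaining cases of item 4.

*Existence.* Let $t=m(\{X\})$, which contains the type $J$. Suppose that $b\neq\mathsf{na}$ and $t\cap\Phi=\emptyset$. If $F$ has no nonempty $X$-extension, then $\mathrm{tp}(F)\subseteq t$. By Lemma 1(2), every semi-stable extension of $F$ is then an $X$-extension. So extensions always exist.

Otherwise, replace the position $v$ above by its union with $[t]$. The resulting AF still has a nonempty $X$-extension iff $Q$ is true. The empty set is not an $X$-extension, because either $b=\mathsf{na}$ and it is not naive, or the type of the AF meets $\Phi$. This proves item 5.

*Skeptical acceptance.* If $b=\mathsf{sst}$ and $j\geq1$, use the AF constructed for item 3. It has nonempty admissible sets, so $\emptyset$ is not an extension. Thus $z$ is skeptically accepted iff there is no extension, that is, iff $Q$ is false.

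Let $b\neq\mathsf{sst}$, and let $Q$ have $k+1$ blocks. We define a new position $v$. If $k=0$, each model of the matrix gives $v$ a $\mathsf 3$-move. Otherwise choose $Z\in\Phi$ of rank $k$ at $m(\Phi)$, and give $v$ a $\kappa(X)$-move to each $P(Z,m(\Phi),Q_y)$. In both cases, add an extra $\mathsf p$-move to a position whose only move is labelled $\mathsf 3$.

Let $F=H_i(v)$, where $i=2h+1$ and $h$ bounds the height of $v$. Tameness can fail only at $v$. So Lemma 3 applies to $F$, and the reduct of a selection with successor $w$ has type $\mathrm{val}(w)$. We determine the $X$-extensions that omit $o_{i-1}$.

- The extra move yields a nonempty stable extension of $F$, so $\emptyset$ is not an $X$-extension. Spoilt sets are not $X$-extensions either.
- Suppose a conflict-free set properly contains a selection $E$ and omits $o_{i-1}$. Its remaining part is spoilt in $F^E$ by Lemma 3(1), so its reduct has type $\mathcal X$.
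- A selection for the extra move also has a reduct of type $\mathcal X$.

Only the selections for the other moves are left. They are $b$-extensions by Lemma 3(3), where for $b=\mathsf{co}$ we use that their reducts have no unattacked argument. One of them meets the vacuity conditions iff $Q$ is true. Hence $o_{i-1}$ is skeptically accepted iff $Q$ is false. ∎

**Proof of Corollary 1.** We may assume that the semantics has a proper name. If $k<\infty$, then $(*)$ is a computable nested definition. If $k=\infty$, apply Theorem 2(1,2). ∎

**Proof of Corollary 2.** Put $t=m(\{Y\})$. Since $X\subseteq Y$, we have $X\notin t$. Since $k\geq1$, we have $J\subseteq t$, so $X\notin J$. Apply Theorem 1(2). For a true formula, some $X$-extension, and hence some $\rho$-extension, contains the marker of the top layer. For a false formula, $Y$ and hence $\rho$ are vacuous. This proves both lower bounds.

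If $k=\infty$, take $\rho=X$. Otherwise let $\rho$ agree with $X$ on AFs where $I(X,t)$ is vacuous, and with $Y$ elsewhere. By Theorem 1(1), $\mathrm{NE}_\rho=\mathrm{NE}_{I(X,t)}$. ∎

**Proof of Proposition 3.** Vacuity of $\mathsf{stb}$ is in coNP. Vacuity of $\mathsf{gr}[\mathsf{adm}]$ is in NP, since it says that the grounded extension is empty or has a nonempty admissible set in its reduct. So verification is in DP.

For hardness we use the DP-complete problem of deciding whether $\varphi$ is satisfiable and $\psi$ is not [12]. Give a position $v$ a $\mathsf 2$-move for each model of $\varphi$ and a $\mathsf 3$-move for each model of $\psi$. Let $F$ be $H_1(v)$ together with an isolated argument $a$. Its grounded extension is $\{a\}$, with reduct $H_1(v)$. So $\emptyset$ is an extension of $F$ iff $H_1(v)$ has a nonempty admissible set and no stable extension. By Lemma 3, this holds iff $\varphi$ is satisfiable and $\psi$ is not. ∎
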